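# Efficient Unit Root Inference in Saturated Autoregressions: The Exact Sparsity Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a unit root can be tested efficiently if every lag in the sample may matter. The errors follow a Gaussian autoregression of order $T-1$ with zero initial values, whose filter and inverse filter have bounded $\ell_1$ norms. The first $p_T=o(T)$ lag coefficients may be dense. The others belong to a class that is closed under permutation and shrinkage. Uniformly valid tests attain the power envelope of Elliott et al. (1996) if and only if $\sum_{j>p_T}\min(|\delta_j|,T^{-1/2})\to0$ uniformly over the class. For $s$ relevant long lags at unknown positions, this means $s=o(\sqrt T)$, with no logarithmic factor. The test that reaches this frontier is randomised and not computationally practical. We also give a convex alternative: a Lasso fit on all lags, followed by an activation knot test. It keeps the limit distribution of Arnold and Reinschlüssel (2024) under sub-Gaussian innovations, provided the whole lag vector meets the above condition with $T^{-1/2}$ replaced by a penalty of order $\sqrt{\log T/T}$.

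## 1 Introduction

Unit root tests must remove short-run dynamics of unknown form. Since Said and Dickey (1984), the usual remedy has been an autoregression whose order grows slowly with the sample size $T$. Chang and Park (2002) justify orders $o(T^{1/2})$ for the augmented Dickey-Fuller (ADF) t-ratio. Elliott et al. (1996) show that a fixed, summable error filter does not lower the asymptotic power envelope. Some restriction is unavoidable, because unrestricted dynamics make integrated and stationary processes nearly indistinguishable (Cochrane, 1991; Blough, 1992; Faust, 1996; Pötscher, 2002; Müller, 2008).

Penalised estimation suggests restricting the number of relevant lags and leaving their positions free. Kazemipour et al. (2017) and Adamek et al. (2023) study the Lasso in long stationary autoregressions. With unit roots, Kock (2016) establishes the oracle property of the adaptive Lasso, and Huang et al. (2025) obtain consistent selection for autoregressive orders below $T^{1/2}$. Arnold and Reinschlüssel (2024) turn the activation knot of the lagged level into a unit root test with local power. Their theory uses $o(T^{1/3})$ lags, and they name saturated models as an open direction.

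We solve the testing problem for the saturated model, in which all $T-1$ lags are candidates. This regime differs from the classical one in two ways. The lagged level is an exact linear combination of the lagged differences, so the unit root is identified only through restrictions on the lag coefficients. Moreover, the normalised series need not converge to a multiple of Brownian motion.

Our main result is a dichotomy for Gaussian, uniformly stable autoregressions with zero initial values. For lag classes that are closed under shrinkage and under permutation of the long lags, a single index decides the matter. If the index vanishes, valid tests do as well as an oracle who knows the entire filter. Otherwise they miss the oracle's power envelope at every local alternative. A Lasso-based test covers the favourable side up to a factor $\sqrt{\log T}$ when all lags are sparse.

The closest mathematical precedent is Collier et al. (2017). They show that the sum of an $s$-sparse mean vector in $\mathbb R^d$, observed in independent Gaussian noise of variance $\sigma^2$, has minimax squared error of order $\sigma^2s^2\log(1+d/s^2)$. Setting $d=T$ and $\sigma^2=1/T$ suggests our threshold. An autoregression does not supply such observations, however. Its design covariance depends on the unknown coefficients, and lags of order $T$ link all parts of the sample, which defeats sample splitting. Our proof replaces splitting by a randomised pilot estimator that is asymptotically independent of the data from which it is computed.

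Section 2 describes the model. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

We use the following notation. $L$ is the $T\times T$ lag matrix, with ones on the first subdiagonal. Polynomials $f=\sum_{j=0}^{T-1}f_jz^j$ are multiplied and inverted modulo $z^T$. Their norms $\|f\|_q$ are those of the coefficient vector, and the corresponding capital letter denotes the matrix $F=f(L)$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{(q)}$ are the operator, Frobenius and Schatten-$q$ norms. Thus $\|F\|\le\|f\|_1$ and $\|F\|_F^2=\sum_j(T-j)f_j^2$. TV is total variation distance, and $C$ is a constant that may change from line to line.

## 2 Saturated autoregressions with a root near unity

We observe $y_0,\dots,y_T$, generated by

$$y_t=\mu+x_t,\qquad x_t=\varrho x_{t-1}+u_t,\qquad u_t=\sum_{j=1}^{T-1}\delta_ju_{t-j}+\varepsilon_t.\tag{1}$$

Here $x_t=u_t=0$ for $t\le0$, so $x_t=y_t-y_0$ is observed. The innovations are $\varepsilon_t=\sigma\zeta_t$, with $\zeta_t$ i.i.d. of mean zero and variance one. We set $\varrho=1+c/T$ and test $c=0$ against $c<0$. Let $a=1-\sum_j\delta_jz^j$ and $\phi=1/a$.

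**Assumption 1 (Stable filter).** For a fixed $M>1$, we have $\|a\|_1\le M$, $\|\phi\|_1\le M$ and $M^{-1}\le\sigma\le M$.

**Assumption 2 (Lag class).** Let $0\le p_T=o(T)$. The vector $\delta$ lies in a non-empty set $\mathcal S_T\subset\mathbb R^{T-1}$ that is closed under permutations of the lags $j>p_T$. If $\delta\in\mathcal S_T$ and $|\delta_j'|\le|\delta_j|$ for all $j$, then $\delta'\in\mathcal S_T$.

Assumption 1 imposes no decay in the lag index. Assumption 2 says that the positions and signs of the long lags are unknown, and that coefficients may be smaller than their bounds. Let $\Theta_T$ be the set of $(\delta,\sigma)$ satisfying both assumptions. A sequence of possibly randomised tests $\varphi_T$ is *valid* at level $\alpha\in(0,1)$ if

$$\limsup_{T\to\infty}\ \sup_{(\delta,\sigma)\in\Theta_T}\mathrm E_{0,\delta,\sigma}\,\varphi_T\le\alpha,$$

where the first subscript is $c$.

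An oracle who knows $\delta$ can form $w=a(L)x$, which satisfies $w_t=\varrho w_{t-1}+\varepsilon_t$. Hence $w_{\lfloor rT\rfloor}/(\sigma\sqrt T)$ converges weakly to $W_c(r)=\int_0^re^{c(r-s)}\,dW(s)$, where $W$ is standard Brownian motion (Phillips, 1987). With Gaussian innovations, the law of the likelihood ratio of $c$ against $0$ does not depend on $(\delta,\sigma)$. Under the null, the ratio converges in distribution to

$$\Lambda_c=\exp\Big\{\tfrac c2\big(W(1)^2-1\big)-\tfrac{c^2}2\int_0^1W^2\Big\},\qquad \mathrm E\Lambda_c=1.\tag{2}$$

The local alternatives are therefore contiguous to the null along every sequence $(\delta,\sigma)$.

For $\bar c<0$, let $q_\alpha$ be the $\alpha$-quantile of $\bar c^2\int W^2-\bar cW(1)^2$. The power of a valid test at $\bar c$ is asymptotically bounded by the envelope of Elliott et al. (1996),

$$\Pi(\bar c)=\mathrm P\Big(\bar c^2\int_0^1W_{\bar c}^2-\bar c\,W_{\bar c}(1)^2\le q_\alpha\Big).$$

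We call the envelope *attainable at $\bar c$* if some valid test has power converging to $\Pi(\bar c)$ uniformly over $\Theta_T$.

## 3 Testing for non-stationarity without lag truncation

### 3.1 The sparsity frontier

Define the index

$$\eta_T:=\sup_{\delta\in\mathcal S_T}\ \sum_{j>p_T}\min\big(|\delta_j|,\,T^{-1/2}\big).\tag{3}$$

Given estimators $\hat w$ and $\hat\sigma$, consider the point-optimal statistic

$$P_T:=\hat\sigma^{-2}\Big(\bar c^2T^{-2}\sum_t\hat w_t^2-\bar c\,T^{-1}\hat w_T^2\Big).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold with Gaussian innovations, and let $\eta_T\to0$. There are randomised estimators $(\hat w,\hat\sigma)$, depending on $M$ and on the sequence of classes, such that for every $c\le0$, uniformly over $\Theta_T$,*

$$T^{-1/2}\max_t|\hat w_t-w_t|+|\hat\sigma-\sigma|\xrightarrow{p}0.\tag{4}$$

*For every $\bar c<0$, the test that rejects when $P_T\le q_\alpha$ is valid and attains the envelope at $\bar c$. Its power tends to one whenever $0\le\varrho<1$ and $T(1-\varrho)\to\infty$.*

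*Proof.* See Appendices A.1 to A.3.

The converse holds even if power is required only under white noise errors.

**Theorem 2.** *Let Assumptions 1 and 2 hold with Gaussian innovations. Let $\varphi_T$ be valid, and write $\beta_T(c)=\mathrm E_{c,0,1}\varphi_T$.*

1. *If $\limsup\eta_T>0$, then for some $C<\infty$ and every $c<0$,*
$$\liminf_T\beta_T(c)\le\alpha+Cc^2\qquad\text{and}\qquad\liminf_T\beta_T(c)<\Pi(c).$$
2. *Suppose $\mathcal S_T$ contains all vectors supported on at most $s_T$ lags beyond $p_T$, where $s_T/\sqrt T\to\infty$. Then $\limsup_T\beta_T(c)\le\alpha$ whenever $0<-c\le\max\{1-M^{-1},\ \tfrac13\log(M/2)\}$.*

*Proof.* See Appendix A.4.

Thus the envelope is attainable at every $\bar c<0$ if $\eta_T\to0$, and at no $\bar c<0$ otherwise. The next result evaluates the criterion for three common classes.

**Corollary 1.** *Under Assumption 1 and Gaussian innovations, the envelope is attainable*

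1. *with $p_T=o(T)$ unrestricted lags and at most $s_T$ further relevant lags, if and only if $s_T=o(\sqrt T)$;*
2. *on $\{\sum_j|\delta_j|^q\le R\}$, with $q,R>0$ fixed, if and only if $q<1$;*
3. *on the class whose $j$-th largest absolute coefficient is at most $e_j$, for a fixed non-increasing sequence $e_j\ge0$, if and only if $\sum_{j=n}^{n^2}e_j\to0$ as $n\to\infty$.*

*Proof.* See Appendix A.6.

For example, $e_j=j^{-1}\log^{-\gamma}(1+j)$ with $\gamma>0$ permits efficient inference exactly when $\gamma>1$.

**Remark 1.** A single long lag takes the model outside the classical theory. For $a=1+dz^{\lceil T/2\rceil}$ with $d\ne0$, the null limit of $x_{\lfloor rT\rfloor}/(\sigma\sqrt T)$ is $W(r)-dW((r-\frac12)_+)$. No long-run variance correction turns this into Brownian motion. The weak convergence assumption behind the efficiency theory of Müller (2011) therefore fails. Theorem 1 covers this process, because (4) recovers the whole oracle path.

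**Remark 2.** The source of Theorem 2 is the identity

$$\frac{1-\varrho z}{1-z}=1-\frac cT\sum_{j\ge1}z^j.\tag{5}$$

It says that a local alternative with white noise errors is also a unit root process with $\delta_j=c/T$ for all $j$. This is the near observational equivalence discussed by Faust (1996). We show that the total mass $c$ can be moved onto slightly more than $\sqrt T$ random lags without being detected.

### 3.2 A test that reaches the frontier

The estimator in Theorem 1 has three stages.

First, a pilot filter $b$ is drawn at random. It is asymptotically independent of the data, and its error is small in the Schatten-4 norm. This is the norm that controls the quadratic remainder of a one-step correction.

Second, we correct $b$ with the autocovariances of its residuals. The corrected coefficients are smoothly thresholded and summed over blocks of long lags. The threshold is $\kappa_T/\sqrt T$, where $\kappa_T$ may diverge arbitrarily slowly. This is what removes the usual logarithm.

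Third, the sum of the short-lag coefficients is recovered from the realised variance of an initial stretch of the series.

The pilot uses three known ideas: Maurey's approximation argument (Pisier, 1981), minimum distance selection from a net (Yatracos, 1985), and the exponential mechanism (McSherry & Talwar, 2007). Bun et al. (2023) use that mechanism to make an algorithm's output nearly independent of its sample.

### 3.3 A Lasso activation knot test

The first stage above searches a net of superpolynomial size. A convex program suffices if the class is slightly smaller. With weights $\omega_j=(1-j/T)^{1/5}$ and $\Delta y_t=0$ for $t\le0$, let

$$\hat\delta\in\arg\min_b\ \frac1{2T}\sum_{t=1}^T\Big(\Delta y_t-\sum_{j=1}^{T-1}b_j\Delta y_{t-j}\Big)^2+\lambda_T\sum_{j=1}^{T-1}\omega_j|b_j|.$$

Put $\hat w_t=x_t-\sum_j\hat\delta_jx_{t-j}$ and $\hat\sigma^2=T^{-1}\sum_t(\Delta\hat w_t)^2$. Now regress $\Delta\hat w_t$ on $\hat w_{t-1}$ by the adaptive Lasso, weighting by the inverse absolute OLS coefficient. In the normalisation of Arnold and Reinschlüssel (2024), the activation knot divided by $\hat\sigma^2$ is

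$$\tau^\circ=\frac{\big(\sum_t\hat w_{t-1}\Delta\hat w_t\big)^2}{\hat\sigma^2\sum_t\hat w_{t-1}^2}.$$

**Theorem 3.** *Let Assumption 1 hold, with $\zeta_t$ drawn from a fixed sub-Gaussian law, and let $\delta\in\mathcal S_T$. There is a constant $C_0$, depending only on $M$ and that law, with the following property. Suppose*

$$\lambda_T\to0,\qquad\lambda_T\ge C_0\sqrt{\log T/T},\qquad\eta_T^\lambda:=\sup_{\delta\in\mathcal S_T}\sum_{j\ge1}\min(|\delta_j|,\lambda_T)\to0.$$

*Then for every $c\le0$, uniformly over the class, (4) holds and*

$$\tau^\circ\xrightarrow{d}\frac{(W_c(1)^2-1)^2}{4\int_0^1W_c^2}.$$

*The test based on $P_T$ is valid and has limiting power $\Pi(\bar c)$ at $\bar c$.*

*Proof.* See Appendix A.5.

**Remark 3.** The limit is that of the statistic $\tau$ of Arnold and Reinschlüssel (2024), so their asymptotic critical values apply. For $s_T$ relevant lags in total, the smallest permitted penalty requires $s_T=o(\sqrt{T/\log T})$. In parts 2 and 3 of Corollary 1 the Lasso loses nothing: the single choice $\lambda_T=T^{-1/2}\log T$ attains the envelope whenever any test does.

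## 4 Conclusion and outlook

In stable Gaussian autoregressions, efficient unit root inference needs neither decaying coefficients nor a truncation lag. For the classes of Assumption 2, it is possible exactly when the long lags, each counted at most up to the noise level $T^{-1/2}$, have vanishing total mass.

The results are asymptotic, and we have not studied finite-sample performance. They assume zero initial values and no time trend. The exact frontier is proved for Gaussian innovations only. It remains open whether a polynomial-time test can close the $\sqrt{\log T}$ gap between Theorems 1 and 3.

## Appendix A: Proofs

We use four standard results.

- **(F1)** For $\zeta$ with i.i.d. standardised sub-Gaussian entries, $|\zeta'Q\zeta-\operatorname{tr}Q|\le C(\sqrt t\,\|Q\|_F+t\|Q\|)$ with probability at least $1-2e^{-t}$ (Rudelson & Vershynin, 2013).
- **(F2)** For $\zeta\sim N(0,I)$, smooth scalar $f$ satisfy $\operatorname{Var}f\le\mathrm E\|\nabla f\|_2^2$. Smooth vector fields $f$ satisfy $\mathrm E(\zeta'f-\operatorname{div}f)^2\le\mathrm E\|f\|_2^2+\mathrm E\|\nabla f\|_F^2$ (Bellec & Zhang, 2021).
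- **(F3)** Ordered singular values satisfy $\sum_j(s_j(E+E')-s_j(E))^2\le\|E'\|_F^2$ (Mirsky, 1960).
- **(F4)** If the eigenvalues of $\Sigma_1,\Sigma_2$ lie in a fixed compact subset of $(0,\infty)$, then $\mathrm{TV}(N(0,\Sigma_1),N(0,\Sigma_2))\le C\|\Sigma_1-\Sigma_2\|_F$, by Pinsker's inequality.

Throughout, $T$ is sufficiently large, and bounds are uniform over the parameters allowed by Assumption 1. In A.1 and A.2 we take $c=0$ and Gaussian innovations. Then $\Delta y=u\sim N(0,\Sigma)$, with $\Sigma=\sigma^2\Phi\Phi'$.

### A.1 An asymptotically independent pilot

Call $(b,\tilde\sigma)$ *stable* if $b_0=1$ and the pair obeys the bounds of Assumption 1. For such a pair, put $g=b\phi-1$, so that $g_0=0$. Call the pair *accurate* if

$$\|G\|_{(4)}^4\le T^{9/20},\qquad|\sigma^2/\tilde\sigma^2-1|\le T^{-1/8}.\tag{A1}$$

**Lemma A1.** *There is a randomised stable estimator $(b,\tilde\sigma)$ with the following property. The joint law of $(u,b,\tilde\sigma)$ is within $o(1)$ in total variation of a law under which $(b,\tilde\sigma)$ is independent of $u$ and is accurate with probability $1-o(1)$.*

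*Proof.* Write $\ell=\log T$. For an integer $k\le T$, put $\vartheta=k^{-1/2}\ell$.

(a) *A net.* Let $\mathcal N$ consist of the matrices $FF'$, where $f$ is an average of $k$ elements of $\{0,\pm M^2z^j:0\le j<T\}$. Then $|\mathcal N|\le(2T+1)^k$.

Since $\|\sigma\phi\|_1\le M^2$, we can draw $k$ such elements independently, each with mean $\sigma\phi$. Apply Hoeffding's inequality to their average $f$ at $T^2$ equispaced points of the unit circle. The difference $f-\sigma\phi$ is $2M^2T$-Lipschitz on the circle. Hence some realisation has $\sup_{|z|=1}|f-\sigma\phi|\le C\sqrt{\ell/k}$. This supremum bounds $\|F-\sigma\Phi\|$, so some $\Sigma_0\in\mathcal N$ has $\|\Sigma_0-\Sigma\|\le\vartheta$.

(b) *A random selection.* For symmetric $D$, obtain $D^\flat$ by replacing each eigenvalue $d$ with $\operatorname{sgn}(d)(|d|-2\vartheta)_+$. Let $Q(D)=D^\flat/\|D^\flat\|_F$, with $0/0=0$. Let $\mathcal Q$ be the set of all $Q(D)$ for which $D$ is a difference of two elements of $\mathcal N$. For $\Gamma\in\mathcal N$ and $Q\in\mathcal Q$, define

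$$S(\Gamma,Q)=\operatorname{tr}(Q\Gamma)-u'Qu-\vartheta\|Q\|_{(1)},\qquad Z(\Gamma)=\sum_{Q\in\mathcal Q}e^{S(\Gamma,Q)/\ell}.$$

Draw $\hat\Sigma\in\mathcal N$ with probabilities $\pi(\Gamma)\propto1/Z(\Gamma)$. Let $S^*,Z^*,\pi^*$ be the non-random quantities obtained by replacing $u'Qu$ with $\operatorname{tr}(Q\Sigma)$.

(c) *Independence.* Put $\xi_Q=\operatorname{tr}(Q\Sigma)-u'Qu$. By (F1), $\mathrm Ee^{|\xi_Q|/\ell}\le1+C/\ell$. For each $\Gamma$, we have $Z/Z^*=\sum_Qv_Qe^{\xi_Q/\ell}$ with non-random probability weights $v_Q$. Put $Y=\sum_Qv_Qe^{|\xi_Q|/\ell}$. Jensen's inequality gives $1/Y\le Z^*/Z\le Y$. Therefore $|Z^*/Z-1|\le Y-1$, and

$$\mathrm E\|\pi-\pi^*\|_1\le2\sum_\Gamma\pi^*(\Gamma)\,\mathrm E\Big|\frac{Z^*(\Gamma)}{Z(\Gamma)}-1\Big|\le\frac C\ell.\tag{A2}$$

(d) *Accuracy under $\pi^*$.* We have $S^*(\Sigma_0,Q)\le0$ for all $Q$, so $Z^*(\Sigma_0)\le|\mathcal N|^2$. For $\Gamma\in\mathcal N$, put $D=\Gamma-\Sigma_0$ and $Q=Q(D)$. Then

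$$S^*(\Gamma,Q)\ge\operatorname{tr}(QD)-2\vartheta\|Q\|_{(1)}=\|D^\flat\|_F.$$

It follows that $\pi^*\{\|D^\flat\|_F>k\ell^3\}\le|\mathcal N|^3e^{-k\ell^2}\to0$. Since $\|D-D^\flat\|\le2\vartheta$, with $\pi^*$-probability tending to one,

$$\Gamma-\Sigma\in\mathcal K:=\{E_1+E_2:\ \|E_1\|\le3\vartheta,\ \|E_2\|_F\le k\ell^3\}.$$

(e) *Two resolutions.* Make two such draws $\hat\Sigma_1,\hat\Sigma_2$, independently given $u$, with $k_1=\lceil T^{1/5}\rceil$ and $k_2=\lceil T^{3/10}\rceil$. For each of their finitely many possible values, fix a stable pair $(b,\tilde\sigma)$ such that $\tilde\Sigma=\tilde\sigma^2(B'B)^{-1}$ satisfies $\tilde\Sigma-\hat\Sigma_i\in\mathcal K_i$ for $i=1,2$. Use $(1,1)$ if there is no such pair.

By (A2), we may replace the two draws with draws from $\pi_1^*\otimes\pi_2^*$ that are independent of $u$. By (d), the true pair is then feasible with probability $1-o(1)$. On that event, $\Delta=\tilde\Sigma-\Sigma$ lies in $2\mathcal K_1\cap2\mathcal K_2$. By (F3), its singular values satisfy

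$$\sum_{j:\,s_j>12\vartheta_i}s_j^2\le16k_i^2\ell^6,\qquad i=1,2.$$

Split the singular values at $12\vartheta_2$ and $12\vartheta_1$, and use $\|\Delta\|\le C$. This gives

$$\|\Delta\|_{(4)}^4\le C\big(T\vartheta_2^4+\vartheta_1^2k_2^2\ell^6+k_1^2\ell^6\big)\le CT^{2/5}\ell^8.$$

(f) *From covariance to filter.* Let $\bar G=(\sigma/\tilde\sigma)(I+G)$. Both $\bar G$ and its inverse have bounded operator norm. Moreover, $\bar G\bar G'-I=-\tilde\sigma^{-2}B\Delta B'$. Hence

$$\|\bar G-(\bar G')^{-1}\|_{(4)}\le CT^{1/10}\ell^2.$$

This matrix has strictly lower triangular part $(\sigma/\tilde\sigma)G$ and constant diagonal $\sigma/\tilde\sigma-\tilde\sigma/\sigma$.

Taking the diagonal does not increase a Schatten norm. Taking the strictly lower part increases it by a factor of at most $\lceil\log_2T\rceil$. To see this, write that part as a sum over dyadic levels. At each level, keep the diagonal blocks of that size and then their lower left quarters. Both operations are contractions.

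Consequently $\|G\|_{(4)}\le CT^{1/10}\ell^3$ and $|\sigma/\tilde\sigma-\tilde\sigma/\sigma|\le CT^{-3/20}\ell^2$. These bounds imply (A1). ∎

### A.2 Block sums of the long lags

Fix $\epsilon\in(0,1)$ and let $n=\lfloor(1-\epsilon)T\rfloor$. Given a stable pair, define

$$e=Bu/\tilde\sigma,\qquad r_j=\frac{e'L^je}{T-j}\quad(1\le j\le n),\qquad\tilde a=b\Big(1-\sum_{j=1}^nr_jz^j\Big).$$

For $\kappa\ge1$, let $\psi(y)=y-\kappa\sin(y/\kappa)$. For $J\subset\{1,\dots,n\}$, put

$$a_J=\sum_{j\in J}a_j,\qquad\hat a_J=T^{-1/2}\sum_{j\in J}\psi(\sqrt T\tilde a_j),\qquad\eta_J=\sum_{j\in J}\min(|a_j|,T^{-1/2}).$$

**Lemma A2.** *For a non-random, stable and accurate pair,*

$$\mathrm E(\hat a_J-a_J)^2\le C\big(\kappa^{-1}+\kappa^2\eta_J^2+T^{-1/10}\big),$$

*where $C$ depends only on $M$ and $\epsilon$.*

*Proof.* In this proof, polynomials and their norms are restricted to degrees at most $n$.

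(a) *The mean of $\tilde a$.* We have $e=\bar G\zeta$. With $\upsilon=\sigma^2/\tilde\sigma^2$, this gives

$$\mathrm Er_j=\upsilon(g_j+q_j),\qquad q_j=\frac{\operatorname{tr}(L^jGG')}{T-j}=\sum_i\frac{(T-i-j)_+}{T-j}\,g_ig_{i+j}.$$

Let $q=\sum_{j=1}^nq_jz^j$. Then $\|q\|_1\le C$. Each $q_j$ is the average of one diagonal of $GG'$, so $\sum_j(T-j)q_j^2\le\|GG'\|_F^2=\|G\|_{(4)}^4$. Also $\|G^2\|_F^2\le\|G\|_{(4)}^4$.

Since $b=a(1+g)$, we have

$$\mathrm E\tilde a=a-R+\nu,\qquad R=ag^2+bq,\qquad\nu=(1-\upsilon)\,b\,(g+q).$$

Now (A1), $T-j\ge\epsilon T$ and Young's convolution inequality yield

$$\|\mathrm E\tilde a\|_1\le C,\qquad\|R\|_2^2\le CT^{-11/20},\qquad\|\nu\|_1\le CT^{-1/8}.\tag{A3}$$

(b) *The noise.* Write $Y_j=\sqrt T\tilde a_j=\bar Y_j+\xi_j$, where $\bar Y_j=\mathrm EY_j$ and $\xi_j=\zeta'V_j\zeta-\operatorname{tr}V_j$. Here $V_j$ is the symmetric part of

$$-\sqrt T\,\bar G'\Big(\sum_{i=1}^j\frac{b_{j-i}}{T-i}L^i\Big)\bar G.$$

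The matrices $L^i$ are Frobenius-orthogonal, with $\|L^i\|_F^2=T-i$. Together with $\|b\|_1\le M$, this implies

$$\|V_j\|\le CT^{-1/2},\qquad\Big\|\sum_jt_jV_j\Big\|_F\le C\|t\|_2\quad\text{for all }t\in\mathbb R^n.\tag{A4}$$

(c) *The bias.* Let $\chi_j=\mathrm Ee^{\mathrm i\xi_j/\kappa}$. Then $|1-\operatorname{Re}\chi_j|\le\mathrm E\xi_j^2/(2\kappa^2)\le C\kappa^{-2}$. If $d_i$ are the eigenvalues of $V_j$, an argument of $\chi_j$ is $\sum_i\{\frac12\arctan(2d_i/\kappa)-d_i/\kappa\}$. By (A4),

$$|\operatorname{Im}\chi_j|\le\tfrac43\kappa^{-3}\sum_i|d_i|^3\le C\kappa^{-3}T^{-1/2}.$$

The addition formula for the sine gives

$$\mathrm E\psi(Y_j)-\psi(\bar Y_j)=\kappa\sin(\bar Y_j/\kappa)(1-\operatorname{Re}\chi_j)-\kappa\cos(\bar Y_j/\kappa)\operatorname{Im}\chi_j.$$

This is at most $C\kappa^{-2}(|\bar Y_j|+T^{-1/2})$ in absolute value. By (A3), these terms contribute at most $C\kappa^{-2}$ to the bias of $\hat a_J$.

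Next, for all real $y$ and $h$,

$$|\psi(y-h)-y|\le|\psi(h)|+\kappa\Big|\sin\frac{y-h}\kappa+\sin\frac h\kappa\Big|\le h^2+\min(|y|,2\kappa).$$

Apply this with $y=\sqrt Ta_j$ and $h=\sqrt TR_j$. The term $\nu$ is handled by the fact that $\psi$ is 2-Lipschitz. Altogether,

$$|\mathrm E\hat a_J-a_J|\le C\kappa^{-2}+2\|\nu\|_1+\sqrt T\|R\|_2^2+2\kappa\eta_J\le C\big(\kappa^{-2}+\kappa\eta_J+T^{-1/20}\big).$$

(d) *The variance.* Let $U=\sum_{j\in J}\psi'(Y_j)V_j$. The gradient of $\hat a_J$ with respect to $\zeta$ is $2T^{-1/2}U\zeta$, so $\operatorname{Var}\hat a_J\le4T^{-1}\mathrm E\|U\zeta\|_2^2$. Apply the second part of (F2) to each row of $U$:

$$\mathrm E\|U\zeta\|_2^2\le2\,\mathrm E\Big\|2\sum_{j\in J}\psi''(Y_j)V_j^2\zeta\Big\|_2^2+2\,\mathrm E\|U\|_F^2+2\sum_l\mathrm E\|\partial_lU\|_F^2.$$

We bound the three terms using (A4), $|\psi''|\le1/\kappa$ and $\psi'(y)^2\le2|y|/\kappa$.

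- The first is at most $C\kappa^{-2}(\sum_j\|V_j\|^2)^2\,T\le CT/\kappa^2$.
- The second is at most $C\kappa^{-1}\sum_j\mathrm E|Y_j|\le CT/\kappa$.
- For the third, $\partial_lU=2\sum_{j\in J}\psi''(Y_j)(V_j\zeta)_lV_j$. The term is therefore at most $C\kappa^{-2}\sum_j\mathrm E\|V_j\zeta\|_2^2\le CT/\kappa^2$.

Thus $\operatorname{Var}\hat a_J\le C/\kappa$, which completes the proof. ∎

### A.3 Proof of Theorem 1

Compute the pilot and the block sums from $\Delta y$. Set $\hat\sigma=\tilde\sigma$ and $\kappa=\max\{1,(\eta_T+T^{-1})^{-1/2}\}$. We first take $c=0$.

(a) *Long lags.* Fix a large integer $N$. Independently of everything else, draw $\epsilon$ uniformly from $\{2^{-3^i}:N<i\le2N\}$. The possible ranges $(\epsilon^3T,\epsilon T]$ are disjoint. Hence

$$\iota:=\sum_{\epsilon^3T<j\le\epsilon T}(|a_j|+|\phi_j|)\qquad\text{satisfies}\qquad\mathrm E\iota\le2M/N.$$

Let $m=1/\epsilon$. Define the blocks of lags $J_1=[0,\epsilon T]$ and $J_i=((i-1)\epsilon T,\,i\epsilon T]$ for $2\le i<m$. Since $p_T=o(T)$, eventually $\eta_{J_i}\le\eta_T$ for $i\ge2$. For fixed $N$, Lemmas A1 and A2 therefore give $\sum_{i\ge2}|\hat a_{J_i}-a_{J_i}|\xrightarrow{p}0$.

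(b) *Short lags.* Let $h=\lfloor\epsilon^2T\rfloor$, and define

$$\hat\omega^2=\frac1{mh}\sum_{i=1}^m\big(x_{ih}-x_{(i-1)h}\big)^2,\qquad\hat a_{J_1}=\hat\sigma/\hat\omega,\qquad\phi^\circ=\sum_{j\le\epsilon^3T}\phi_j.$$

Condition on $\epsilon$ and use $x=\phi(L)w$. Lags beyond $\epsilon T$ do not enter these increments. Shifting an increment of $w$ by $j\le\epsilon^3T$ changes it by at most $\sigma\sqrt{2j}$ in $L^2$. Therefore

$$\big\|x_{ih}-x_{(i-1)h}-\phi^\circ(w_{ih}-w_{(i-1)h})\big\|_{L^2}\le C(\sqrt\epsilon+\iota)\sqrt h.$$

The $m$ increments of $w$ are i.i.d. $N(0,\sigma^2h)$. It follows that $\mathrm E\big|\hat\omega-\sigma|\phi^\circ|\big|\le C(\sqrt\epsilon+\iota)$.

Now evaluate $a$ and $\phi$ as ordinary polynomials, and let $z_0=e^{-1/h}$. For $z\in[0,z_0]$,

$$|a(z)\phi(z)-1|\le M^2z^T\le M^2e^{-1/\epsilon^2}.$$

For large $N$, the right side is below $1/2$. Since $\phi(0)=1$, continuity gives $\phi(z_0)\ge1/(2M)$. Splitting the coefficients at $\epsilon^3T$ and $\epsilon T$ also gives

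$$|\phi(z_0)-\phi^\circ|+|a(z_0)-a_{J_1}|\le C(\epsilon+\iota).$$

Hence $\hat a_{J_1}-a_{J_1}\xrightarrow{p}0$ when first $T\to\infty$ and then $N\to\infty$.

(c) *The path.* Define

$$\hat w_t=\hat a_{J_1}x_t+\sum_{i=2}^{m-1}\hat a_{J_i}x_{t-\lfloor i\epsilon T\rfloor}.$$

If $\sum_i|\hat a_{J_i}|>M+1$, use $\hat w=x$ instead. By (a) and (b), this has vanishing probability.

Let $\operatorname{osc}(x)=\max_{|t-t'|\le\epsilon T}|x_t-x_{t'}|$. A lag $j>(1-\epsilon)T$ has $|x_{t-j}|\le\operatorname{osc}(x)$. Every other lag is moved by at most $\epsilon T$. Outside the exceptional event,

$$\max_t|\hat w_t-w_t|\le\max_t|x_t|\sum_i|\hat a_{J_i}-a_{J_i}|+M\operatorname{osc}(x).$$

We have $\max|x_t|\le M\max|w_t|$ and $\operatorname{osc}(x)\le M\operatorname{osc}(w)$. By tightness of the normalised random walk, the left side of (4) tends to zero in probability as $T\to\infty$ and then $N\to\infty$. All bounds are uniform over $\Theta_T$. A sufficiently slowly diverging $N=N_T$ therefore gives (4) for $c=0$.

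(d) *Alternatives.* Contiguity along arbitrary sequences in $\Theta_T$ extends (4) to every $c<0$. The continuous mapping theorem gives $P_T\xrightarrow{d}\bar c^2\int W_c^2-\bar cW_c(1)^2$ uniformly. The limit has a continuous law, which proves validity and attainment.

Finally, let $0\le\varrho<1$ and $T(1-\varrho)\to\infty$. With $S_t=\sum_{1\le i\le t}\varepsilon_i$, we have

$$w_t=(1-\varrho)\sum_{j\ge0}\varrho^j(S_t-S_{t-j-1}).$$

Splitting the sum at an arbitrarily small multiple of $T$ shows that $\max|w_t|=o_p(\sqrt T)$. By construction, $\max|\hat w_t|\le(M+1)M\max|w_t|$ and $\hat\sigma\ge1/M$. Thus $P_T\xrightarrow{p}0<q_\alpha$. ∎

### A.4 Proof of Theorem 2

Take $\mu=0$ and $\sigma=1$, and write $\mathrm P_{c,\delta}$ for the law of the data. Fix $c<0$. Partition the lags $p_T+1,\dots,T-1$ into intervals $I_i$ of lengths $n_i\le m$. Independently for each $i$, choose $j_i$ uniformly in $I_i$ and set $\delta_{j_i}=cn_i/T$. Set all other coefficients to zero. Let $\bar{\mathrm P}$ be the resulting mixture of the null laws $\mathrm P_{0,\delta}$.

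**Lemma A3.** *Let $\gamma=m/\sqrt T$. Suppose $|c|\le T$, $|c|\gamma\le1$ and $|c|\sqrt{p_T/T}\le1/16$. Then, for an absolute constant $C$,*

$$\mathrm{TV}(\bar{\mathrm P},\mathrm P_{c,0})\le C\big\{c^2(\gamma+\sqrt\gamma)+|c|\sqrt{p_T/T}\big\}.$$

*Proof.* We may assume $c^2\gamma\le1$, since otherwise the bound is trivial.

(a) *Reduction.* Let $\bar a$ be the series (5), and let $\bar\phi=1/\bar a$. Then $\|\bar\phi\|_1\le2$ and $\|\bar\Phi-I\|_F\le|c|$. Write $\bar a-a=k+k^0$, where

$$k=\sum_{j>p_T}(\delta_j-c/T)z^j,\qquad k^0=-\frac cT\sum_{1\le j\le p_T}z^j.$$

Put $H=(K+K^0)\bar\Phi$. The vector $\bar A\Delta y$ is $N(0,I)$ under $\mathrm P_{c,0}$. Under $\mathrm P_{0,\delta}$, it is centred Gaussian with covariance $(I-H)^{-1}(I-H')^{-1}$.

(b) *A moment bound.* At each point of the unit circle, $k$ is a sum of independent centred terms bounded by $2|c|n_i/T$. Since $\sum n_i^2\le mT$, its fourth absolute moment is at most $C(c^2m/T)^2$. The matrix $K$ is a submatrix of the $2T\times2T$ circulant matrix whose eigenvalues are the values of $k$ at the $2T$-th roots of unity. Hence

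$$\mathrm E\|K\|_{(4)}^4\le Cc^4\gamma^2.\tag{A5}$$

The event $\mathcal G=\{\|K\|_{(4)}\le1/8\}$ thus fails with probability at most $Cc^4\gamma^2$.

(c) *Linearisation.* We have $\|K^0\|_F\le|c|\sqrt{p_T/T}$, so $\|H\|\le\|H\|_{(4)}\le3/8$ on $\mathcal G$. Also $\|H-K\|_F\le|c|\|K\|_{(4)}+2\|K^0\|_F$. Expanding the inverses on $\mathcal G$ gives

$$\big\|(I-H)^{-1}(I-H')^{-1}-I-K-K'\big\|_F\le C\big(\|K\|_{(4)}^2+|c|\|K\|_{(4)}+|c|\sqrt{p_T/T}\big).$$

Let $E=(K+K')\mathbf 1_{\mathcal G}$, and let $\bar{\mathrm Q}$ be the mixture of the laws $N(0,I+E)$. By (F4) and (A5), replacing the transformed mixture $\bar{\mathrm P}$ with $\bar{\mathrm Q}$ costs no more than the asserted bound.

(d) *The second moment.* Let subscripts 1 and 2 denote independent draws. A Gaussian integral, as used by Cai and Zhou (2012), gives

$$1+\chi^2(\bar{\mathrm Q},N(0,I))=\mathrm E\det(I-E_1E_2)^{-1/2}.$$

The integrand equals one unless both draws lie in $\mathcal G$. In that case $\|E_1E_2\|\le1/16$, and the power series of the log-determinant bounds the integrand by $e^{X+X^*}$. Here

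$$X=\operatorname{tr}(K_1K_2'),\qquad X^*=16\|K_1\|_{(4)}^2\|K_2\|_{(4)}^2\,\mathbf 1_{\mathcal G_1\cap\mathcal G_2}.$$

Since $X^*$ is bounded, (A5) gives $\mathrm Ee^{2X^*}\le1+Cc^4\gamma^2$.

Next, $X=\sum_iX_i$, where the $X_i=\sum_{j\in I_i}(T-j)k_{1,j}k_{2,j}$ are independent and centred. They satisfy

$$|X_i|\le\frac{c^2}T\big(n_i^2\,\mathbf 1\{j_{1,i}=j_{2,i}\}+3n_i\big)\le4,\qquad\mathrm EX_i^2\le\frac{20c^4n_i^3}{T^2}.$$

Hence $\mathrm Ee^{2X}\le\exp(C\sum_i\mathrm EX_i^2)\le\exp(Cc^4\gamma^2)$. The Cauchy-Schwarz inequality yields $\chi^2\le Cc^4\gamma^2$. Finally, $\mathrm{TV}\le\sqrt{\chi^2}$ proves the lemma. ∎

If all draws belong to $\Theta_T$, then $\beta_T(c)\le\alpha+o(1)+\mathrm{TV}(\bar{\mathrm P},\mathrm P_{c,0})$. Every draw has $\|\delta\|_1\le|c|$. By the Neumann series, it satisfies Assumption 1 whenever $|c|\le1-1/M$.

*Part 1, first claim.* Along a subsequence, there are $\eta_0\in(0,1]$ and $\delta^*\in\mathcal S_T$ with $\sum_{j>p_T}\min(|\delta_j^*|,T^{-1/2})\ge\eta_0$. Take $m=\lceil2\sqrt T/\eta_0\rceil$, so that $\gamma\le3/\eta_0$. Let $|c|\le\min(\eta_0/3,\,1-1/M)$. Then $T/|c|\ge m\sqrt T$, and

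$$\sum_{j>p_T}\big\lfloor\min(T|\delta_j^*|/|c|,\,m)\big\rfloor\ge m\sqrt T\,\eta_0-T\ge T.$$

We can therefore choose the interval lengths so that each is bounded by a different summand on the left. Every draw is then dominated by a permutation of the long lags of $\delta^*$, and so lies in $\mathcal S_T$. Lemma A3 gives $\liminf\beta_T(c)\le\alpha+Cc^2$. Enlarging $C$ covers all other $c<0$.

*Part 1, second claim.* Suppose that $\liminf\beta_T(\bar c)\ge\Pi(\bar c)$ for some $\bar c<0$. Let $\Lambda_T$ be the likelihood ratio of $\mathrm P_{\bar c,0}$ to $\mathrm P_{0,0}$. Choose $d$ with $\mathrm P(\Lambda_{\bar c}>d)=\alpha$, and let $\varphi_T^*=\mathbf 1\{\Lambda_T>d\}$. Then

$$\mathrm E_{0,0}|\varphi_T^*-\varphi_T||\Lambda_T-d|=\mathrm E_{\bar c,0}(\varphi_T^*-\varphi_T)-d\,\mathrm E_{0,0}(\varphi_T^*-\varphi_T)\le o(1).$$

As $\Lambda_{\bar c}$ has a continuous law, $\varphi_T^*-\varphi_T\to0$ in probability under the null. By contiguity, the same holds under every $c<0$. Thus $\beta_T(c)\to\mathrm E\varphi^*\Lambda_c$, where $\varphi^*=\mathbf 1\{\bar c^2\int W^2-\bar cW(1)^2\le q_\alpha\}$.

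On $\{\varphi^*=1\}$, both functionals in (2) are bounded. Hence, as $c\uparrow0$,

$$\mathrm E\varphi^*\Lambda_c=\alpha+\tfrac c2\operatorname{Cov}\big(\varphi^*,W(1)^2\big)+O(c^2).$$

Given $W(1)=z$, the process $W$ is a Brownian bridge shifted by $r\mapsto zr$. By Anderson's (1955) inequality, the centred Gaussian measure of a symmetric convex set does not increase as the set is shifted along a ray. So $\mathrm E(\varphi^*\mid W(1)=z)$ is non-increasing in $|z|$. It vanishes for large $|z|$ and has mean $\alpha>0$. The covariance is therefore strictly negative. The limiting power then exceeds $\alpha$ by a term linear in $|c|$, which contradicts the first claim.

*Part 2.* Take intervals of length $m=\lceil T/s_T\rceil$, except possibly the last. There are at most $s_T$ of them, and $\gamma\to0$. Lemma A3 gives $\mathrm{TV}\to0$, which settles the case $|c|\le1-1/M$.

For the other range, consider the submultiplicative norm $\|f\|_*=\sum_j|f_j|e^{-3|c|j/T}$. Every draw satisfies

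$$\|1-a\|_*\le e^{3|c|m/T}\,\frac{|c|}T\sum_{j\ge1}e^{-3|c|j/T}\le\frac13e^{3|c|m/T}\le\frac12.$$

Therefore $\|\phi\|_1\le e^{3|c|}\|\phi\|_*\le2e^{3|c|}$. Also $\|a\|_1\le1+|c|\le2e^{3|c|}$. So Assumption 1 holds when $|c|\le\frac13\log(M/2)$. ∎

### A.5 Proof of Theorem 3

Let $v=\Delta y$, and let $X$ have columns $X_j=L^jv$. Then $v=X\delta+\varepsilon+d$, where $d_t=(c/T)w_{t-1}$ and $\mathrm E\|d\|_2^2=O(1)$. With $\bar\Phi$ as in A.4, we also have $v=\Phi_c\varepsilon$, where $\Phi_c=\Phi\bar\Phi$. This matrix satisfies $\|\Phi_c\|\le2M$ and $\|\Phi_c^{-1}\|\le M(1+|c|)$.

(a) *Deviation bounds.* Put $\lambda_0=\sqrt{\log T/T}$ and $\Gamma=\mathrm EX'X/T$. The quadratic form $X_j'X_k$ in $\zeta$ has a matrix of bounded operator norm and rank at most $T-\max(j,k)$. The form $X_j'\varepsilon$ is centred, with a matrix of bounded norm and rank at most $T-j$. Note that $(1-\max(j,k)/T)^{1/2}\le\omega_j\omega_k$ and $\omega_j\omega_k\ge T^{-2/5}$.

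Apply (F1) with $t=3\log T$ and a union bound. With probability tending to one, for all $j$ and $k$,

$$|X_j'X_k/T-\Gamma_{jk}|\le C\omega_j\omega_k\lambda_0,\qquad|X_j'\varepsilon|/T\le C\omega_j\lambda_0.$$

The first bound gives $\|X_j\|_2^2/T\le C\omega_j^2$. Hence $\max_j|X_j'd|/(T\omega_j)=O_p(T^{-1/2})$. For large enough $C_0$, it follows that $|X_j'(\varepsilon+d)|/T\le\omega_j\lambda_T/2$ for all $j$, with probability tending to one.

(b) *Estimation error.* We use the cone argument of Bickel et al. (2009). Let $h=\hat\delta-\delta$ and $\|h\|_\omega=\sum_j\omega_j|h_j|$. On the above event, optimality of $\hat\delta$ gives

$$\frac{\|Xh\|_2^2}{2T}+\lambda_T\|\hat\delta\|_\omega\le\frac{\lambda_T}2\|h\|_\omega+\lambda_T\|\delta\|_\omega.$$

This implies $\|h\|_\omega\le4M$ and $\|Xh\|_2^2/T\le3M\lambda_T$. For any set $S$ of lags, it also implies

$$\|h\|_\omega\le4\|h_S\|_\omega+4\|\delta_{S^c}\|_\omega.$$

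By (a), $h'\Gamma h\le C\lambda_T$. On the other hand,

$$h'\Gamma h=\sigma^2\|H\Phi_c\|_F^2/T\ge C^{-1}\sum_j(1-j/T)h_j^2.$$

Fix $\epsilon>0$ and take $S=\{j\le(1-\epsilon)T:|\delta_j|>\lambda_T\}$. Then $|S|\le\eta_T^\lambda/\lambda_T$, and the Cauchy-Schwarz inequality gives

$$\|h\|_\omega\le C\big(\sqrt{\eta_T^\lambda/\epsilon}+\eta_T^\lambda+\epsilon^{1/5}\big).$$

Since $\epsilon$ is arbitrary, $\|h\|_\omega\xrightarrow{p}0$.

(c) *The path.* As $t-j\le T-j$,

$$\max_t|\hat w_t-w_t|\le\|h\|_\omega\max_{1\le i\le T}(T/i)^{1/5}|x_i|.$$

We have $x=\Phi_cS$, where $S$ is the vector of partial sums of $\varepsilon$. Doob's inequality gives $\mathrm E\max_{i\le n}|x_i|\le C\sqrt n$. Summing over dyadic ranges of $i$ shows that the last maximum in the display is $O_p(\sqrt T)$.

Also, $\Delta\hat w=\varepsilon+d-Xh$ and $\lambda_T\to0$, so $\hat\sigma-\sigma\xrightarrow{p}0$. This proves (4). The remaining claims follow from the continuous mapping theorem and the identity $2\sum_t\hat w_{t-1}\Delta\hat w_t=\hat w_T^2-T\hat\sigma^2$. ∎

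### A.6 Proof of Corollary 1 and Remark 3

In part 1, $\eta_T=\min(s_T,\,T-1-p_T)/\sqrt T$. In the other parts, take $p_T=0$ and $\lambda_T=T^{-1/2}\log T$, so that $\eta_T\le\eta_T^\lambda$.

In part 2, $q<1$ gives $\eta_T^\lambda\le R\lambda_T^{1-q}\to0$. For $q\ge1$, the class contains a vector with $\lfloor\min(R,1)\sqrt T\rfloor$ entries equal to $T^{-1/2}$. Hence $\eta_T$ does not vanish.

In part 3, $\eta_T^\lambda\le T^{1/4}\lambda_T+\sum_{T^{1/4}<j<T}e_j$, which vanishes under the stated condition. Conversely, take $T=n^2+1$. If $e_n\ge T^{-1/2}$, then $\eta_T\ge n/\sqrt T$. Otherwise $\eta_T\ge\sum_{j=n}^{n^2}e_j$. So $\eta_T\to0$ forces the condition.

Theorems 1 to 3 complete the proof. ∎
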